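# A birthday law for communication in distributed projection-free optimization on randomly split data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many communication rounds a projection-free method needs when $N=mn$ convex $L$-smooth losses are split uniformly at random among $m$ agents and cannot be moved afterwards. Let $\kappa=L\rho^2/\epsilon$, where $\rho$ is the diameter of the constraint set and $\epsilon$ is the accuracy, and let $\Delta$ be the network diameter. For the Euclidean, $\ell_1$ and nuclear norms, we give a Frank–Wolfe algorithm with $O(\kappa)$ linear minimizations. It needs only $O(\Delta\log\kappa)$ rounds while $\kappa$ is below $n$ by a polylogarithmic factor. For $\kappa\ge n$ it needs
$$\tilde O\big(\Delta\min\{\kappa,\ \kappa/n+\kappa^2/N\}\big)$$
expected rounds, where $\kappa^2/N$ counts birthday collisions among its samples.

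Once $\kappa$ exceeds a constant multiple of $n$, we prove that this bound is optimal up to $\Delta$ and logarithms, among algorithms with polynomially many oracle calls, in two high-dimensional settings. The first is span algorithms with the Euclidean norm and an exact linear oracle. The second is arbitrary randomized algorithms with an $\ell_p$ norm, $p$ close to one, and a slightly inexact oracle. The lower bound $\min\{\kappa,\kappa^2/N\}$ lets the oracle choose among valid answers using its earlier calls, although it is never told the split. In these settings, for fixed $m\ge2$, the optimal number of rounds jumps from $O(\log n)$ to $\Omega(n)$ within a polylogarithmic window of accuracies.

## I. Introduction

Learning under a sparsity or low-rank constraint leads to a large finite sum over a set on which linear minimization is cheap. Frank–Wolfe (FW) methods suit such problems because they access the set only through a linear optimization oracle (LO) [2]. When the samples are stored on several machines, one pays for LO calls, for calls to the incremental first-order oracle (IFO), and for communication.

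Work on stochastic FW methods has concentrated on the first two costs. Variance reduction [4], [5] has lowered the IFO complexity to $\tilde O(N+\sqrt N\kappa)$ [6]. Wai et al. [3] decentralized the deterministic method. Jiang et al. [1] added variance reduction in their DstoFW algorithm, with $O(n^{3/4}/\epsilon)$ IFO calls per agent. Both algorithms communicate at every iteration, as do the compressed variants in [7], so they use order $1/\epsilon$ rounds. Conditional gradient sliding [8] needs $O(\sqrt\kappa)$ gradient aggregations, but it relies on the Euclidean inner product. A decentralized version appears in [9].

These guarantees allow an arbitrary assignment of samples to agents. Often, however, a single data set is shuffled and cut into equal parts. For Euclidean gradient methods this saves most of the communication. Lee et al. [10] obtain logarithmically many rounds for strongly convex sums whose condition number is below the local sample size, using some extra copies of the data. Shamir [11] avoids the copies for least squares. Lower bounds on rounds for gradient methods appear in [10], [12]. The LO lower bounds in [2], [13], [14] count oracle calls and do not address how data are split.

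Two difficulties arise in the projection-free case. First, a local FW step needs an accurate gradient, and the usual estimators quickly exhaust an agent's samples. Second, the LO is discontinuous, so its answers can carry information about the samples already used. Those samples may then stop representing the rest of the data. This paper overcomes the first difficulty and shows that the second has an unavoidable price. The contributions are as follows.

1. We design RelayFW, in which one agent at a time runs FW on its own samples. For randomly split convex smooth losses it attains the round bounds stated in the abstract, with $O(\kappa)$ LO calls in the whole network.
2. In the two settings above, we prove that $\tilde\Omega(\kappa/n)$ rounds are necessary. If the LO has memory and $\kappa\ge2^{17}n$, then $\Omega(\min\{\kappa,\kappa^2/N\})$ rounds are also necessary. This second bound is the main result.
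3. We thereby determine the round complexity in these settings up to the diameter and logarithms, outside a polylogarithmic window around $\kappa=n$. A random split makes communication almost free below the window. Once $\kappa$ is a large multiple of $N$, order $\kappa$ rounds are needed again.

Several ingredients come from earlier work. The dyadic gradient estimator is that of Asi et al. [15]; our analysis of it uses convexity of each loss. The simulation of independent samples from a random split, and the resulting collision count, come from [10]. The lower bound combines the simplex example [2], [13], alternating chains [12], flat regions that hide information [16], and coordinates indexed by subsets of the data [17]. Samples are identified through the correlation score of fingerprinting codes [18], in the spirit of attacks in adaptive data analysis [19].

Section II presents the problem and the algorithm. Section III states the results and Section IV proves them. Section V concludes, and two proofs are deferred to the Appendix. The paper reports no experiments.

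### A. Notation and multi-agent graphs

We write $[N]=\{1,\dots,N\}$ and $s_+=\max\{s,0\}$. The space $\mathbb R^d$ has a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and $e_j$ denotes a coordinate vector. The letter $c$ denotes positive absolute constants. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors, including $\log d$ for the $\ell_1$ and nuclear norms.

The agents are the vertices of a connected undirected graph of diameter $\Delta$. In one *round*, all neighbors may exchange messages. Local computation takes place in *stages* separated by rounds, so a run with $R$ rounds has $R+1$ stages.

## II. Problem description and algorithm design

We consider
$$\min_{x\in\Omega}F(x),\qquad F(x)=\frac1N\sum_{\xi=1}^Nf_\xi(x),\qquad N=mn,\tag{1}$$
with optimal value $F^*$. The losses occupy $N$ storage positions, and position $j$ holds $f_{\sigma(j)}$ for a permutation $\sigma$. Agent $i$ stores positions $(i-1)n+1,\dots,in$. All agents know a point $x^1\in\Omega$.

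Let $w(k)$ be the largest power of two dividing $k$, and put $\pi(k)=k-w(k)$. One agent, the *leader*, runs the following steps.

*Variance reduction step.* When $k$ is a power of two, the network computes the full gradient. Otherwise the leader corrects the estimate from iteration $\pi(k)$, using a batch of size proportional to $w(k)$.

*Frank–Wolfe step.* The leader makes one LO call and takes a step of size $\gamma_k=2/(k+1)$.

*Relay step.* New samples are read in storage order, and $\nu$ counts the positions read so far. The role of leader follows position $\nu$.

**Algorithm 1 (RelayFW).** The inputs are $x^1$, $K=2^J$ and an integer $b$. Initially $\nu=0$ and agent 1 is the leader. For $k=1,\dots,K-1$:

1. If $k$ is a power of two, set $v^k=\nabla F(x^k)$. Otherwise draw a list $\mathcal B^k$ of $b\,w(k)$ indices by Sampling Rule 1, and set
$$v^k=v^{\pi(k)}+\frac1{b\,w(k)}\sum_{\xi\in\mathcal B^k}\big(\nabla f_\xi(x^k)-\nabla f_\xi(x^{\pi(k)})\big).\tag{2}$$
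Terms stored elsewhere are requested from their owners.
2. Let $u^k$ be the LO answer to $v^k$, and set $x^{k+1}=(1-\gamma_k)x^k+\gamma_ku^k$.
3. If another agent stores position $\max\{\nu,1\}$, pass the state to that agent, which becomes the leader.

Finally, broadcast $x^K$.

**Remark 2.1.** The state consists of $\nu$, the current iterate, and the pairs $(x^l,v^l)$ for $l=k,\pi(k),\pi(\pi(k)),\dots$, down to a power of two. This is $O(\log K)$ vectors. No sample is ever transferred.

**Table I.** Costs on a complete graph, omitting constants and logarithms.

| Method | Split | LO calls, all agents | Rounds |
|---|---|---|---|
| Decentralized FW [3], DstoFW [1] | any | $m/\epsilon$ | $1/\epsilon$ |
| Sliding [8], Euclidean norm | any | $\kappa$ | $\sqrt\kappa$ |
| RelayFW, $\kappa\le n/\mathrm{polylog}$ | random | $\kappa$ | $1$ |
| RelayFW, $\kappa\ge n$ | random | $\kappa$ | $\min\{\kappa,\kappa/n+\kappa^2/N\}$ |

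## III. Convergence results

**Assumption 3.1.** The set $\Omega$ is convex and compact, with diameter at most $\rho$. Every $f_\xi$ is convex on $\mathbb R^d$ and satisfies $\|\nabla f_\xi(x)-\nabla f_\xi(y)\|_*\le L\|x-y\|$. Moreover, $\|\nabla F\|_*\le G$ on $\Omega$.

Convexity of every loss is stronger than the convexity of local averages assumed in [1]. It holds, for example, for logistic regression and least squares.

Let $\tau\ge1$ be a constant such that every martingale difference sequence satisfies
$$\mathbb E\Big\|\sum_jZ_j\Big\|_*^2\le\tau^2\sum_j\mathbb E\|Z_j\|_*^2.\tag{3}$$

**Fact 1** ([20]). One may take $\tau=1$ for a Euclidean norm, $\tau^2=q-1$ when the dual norm is $\ell_q$ with $q\ge2$, and $\tau^2=O(\log(d+1))$ for the $\ell_1$ and nuclear norms.

**Assumption 3.2.** The oracles and the split are as follows.

- An IFO call returns $(f_\xi(x),\nabla f_\xi(x))$. The caller must store $f_\xi$, and $\|x-x^1\|\le\rho$.
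- An LO call with direction $\omega$ returns $u\in\Omega$ such that
$$\langle\omega,u\rangle\le\min_{x\in\Omega}\langle\omega,x\rangle+\delta\rho\|\omega\|_*.$$
The oracle is exact if $\delta=0$. Its rule for choosing $u$ is part of the instance. The rule may use the direction, caller and stage of the present call and of all earlier LO calls by all agents. It is *memoryless* if it uses only the present direction. Calls within a stage are served one at a time, in an order that plays no role below.
- The permutation $\sigma$ is uniformly random and independent of the instance.

A point $\hat x\in\Omega$ output by agent 1 is an *$\epsilon$-solution* if $\mathbb E F(\hat x)-F^*\le\epsilon$. Expectations include the split. Throughout, $\kappa=L\rho^2/\epsilon\ge2$.

**Sampling Rule 1.** For each draw, choose $z$ uniformly from $[N]$, independently of everything else. If $z\le\nu$, use the loss in position $z$; this is a *repeat*. Otherwise increase $\nu$ by one and use the loss in position $\nu$.

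**Theorem 3.1.** Suppose Assumptions 3.1 and 3.2 hold. Let $K=2^J$ be the least power of two with $K\ge2^{15}\kappa$, and put
$$b=\lceil\tau^2J\rceil,\qquad S=bJK=O(\tau^2\kappa\log^2\kappa).$$
If $\delta\le\min\{1,L\rho/(GK)\}$, then RelayFW returns an $\epsilon$-solution with fewer than $K$ LO calls. Each agent makes at most $(J+2)n+2S/m$ IFO calls in expectation. The expected number of rounds is at most
$$\Delta+3\Delta\min\Big\{K,\ J+\frac Sn+\frac{S^2}N\Big\}.\tag{4}$$
If $S\le n$, the number of rounds never exceeds $(3J+1)\Delta$.

For the lower bounds, messages and local computation are unrestricted. An algorithm is *$Q$-bounded* if it never uses more than $Q$ oracle calls in total, or more than $Q$ rounds.

Call an oracle answer *available* to an agent if that agent obtained it, or if any agent obtained it in an earlier stage. In a *span algorithm*, every LO direction is a linear combination of available gradients. Every IFO point, and the output, is a convex combination of $x^1$ and available LO answers. RelayFW and the algorithms of [1], [3] are span algorithms.

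**Theorem 3.2.** Let $m\ge2$ and $Q\ge N$. Consider either of the following settings, in a sufficiently large dimension.

- **(a)** The norm is Euclidean, $\delta=0$, and the algorithm is a possibly randomized span algorithm.
- **(b)** The tolerance $\delta\in(0,1]$ is given, and the algorithm is arbitrary and possibly randomized. The norm is $\ell_p$, for a suitable $p$ whose conjugate exponent satisfies $2\le q=O(\log(Q/\delta))$.

Suppose a $Q$-bounded algorithm, on any graph, returns an $\epsilon$-solution with at most $R$ expected rounds on every instance satisfying Assumptions 3.1 and 3.2 with $G=L\rho$. Then
$$R+1\ge\frac{c\,\kappa}{n\log Q}.\tag{5}$$
If in addition $\kappa\ge2^{17}n$, then
$$R+1\ge c\min\Big\{\kappa,\ \frac{\kappa^2}N\Big\}.\tag{6}$$
On some instance, the expected number of LO calls is at least $c\kappa-1$. This last bound and (5) hold even if the algorithm only has to handle memoryless oracles.

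**Corollary 3.1.** Let $m\ge2$ and $Q=\lceil(N\kappa)^a\rceil$, where $a$ is a sufficiently large absolute constant. In setting (b), take $\delta=1/Q$. In either setting, let $R^*$ be the optimal worst-case expected number of rounds of a $Q$-bounded algorithm that returns an $\epsilon$-solution.

1. If $\kappa\log^3(N\kappa)\le cn$, then $R^*=O(\Delta\log\kappa)$.
2. If $\kappa\ge2^{17}n$ and $\Phi=\min\{\kappa,\ \kappa/n+\kappa^2/N\}$, then
$$\frac{c\,\Phi}{\log(N\kappa)}\le R^*+1\le O\big(\Delta\Phi\log^6(N\kappa)\big).$$

**Remark 3.1.** The jump has a simple explanation. While all samples used so far belong to one agent, repeats cost no communication. Once they belong to several agents, repeats cross the network, and there are about $\kappa^2/N$ of them. Bound (6) shows that no other design avoids this cost in the two settings.

**Remark 3.2.** The span restriction in (a) cannot be dropped, because Euclidean sliding uses $O(\Delta\sqrt\kappa)$ rounds. Setting (b) shows that no such improvement exists in general when $\tau^2$ is logarithmic. Both constructions have exponentially large dimension. The proof of (6) needs an oracle with memory, and we do not claim (6) for memoryless oracles.

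## IV. Theoretical analysis

### A. Sampling analysis

**Lemma 4.1.** Conditionally on all earlier draws, iterates and LO answers, each index drawn by RelayFW is uniform on $[N]$.

*Proof.* Condition on the earlier values of $z$, on $\sigma(1),\dots,\sigma(\nu)$, and on any internal randomness of the oracle. The values of $z$ determine $\nu$, the leaders and the communication schedule. Full gradients do not depend on $\sigma$. Hence these data determine all earlier iterates, LO calls and LO answers.

Under this conditioning, if $\nu<N$, then $\sigma(\nu+1)$ is uniform among the $N-\nu$ unused indices. A used index is drawn with probability $1/N$. An unused index is drawn with probability $\frac{N-\nu}N\cdot\frac1{N-\nu}=1/N$. ∎

### B. Convergence rate analysis

Put $C=L\rho^2$ and define
$$h_k=F(x^k)-F^*,\qquad g_k=\max_{u\in\Omega}\langle\nabla F(x^k),x^k-u\rangle,$$
$$E_k=\rho\|v^k-\nabla F(x^k)\|_*,\qquad a_k=2\gamma_kE_k+\gamma_k^2C.$$
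Convexity gives $g_k\ge h_k\ge0$. By the condition on $\delta$, the LO error at iteration $k<K$ is at most
$$\delta\rho G+\delta E_k\le C/K+E_k\le\gamma_kC/2+E_k.$$
Therefore $\langle\nabla F(x^k),u^k-x^k\rangle\le-g_k+\gamma_kC/2+2E_k$, and smoothness yields
$$h_{k+1}\le h_k-\gamma_kg_k+a_k.\tag{7}$$

The variance of (2) is governed by the pseudometric
$$\Lambda(x,y)=\Big(\frac1N\sum_\xi\|\nabla f_\xi(x)-\nabla f_\xi(y)\|_*^2\Big)^{1/2}.$$
Smoothness alone allows $\Lambda^2$ to grow quadratically with the number of steps between two iterates. The next lemma bounds it by a sum with one term per step.

**Lemma 4.2.** If $k<K$ is not a power of two, then
$$\Lambda(x^k,x^{\pi(k)})^2\le12L\sum_{t=k-2w(k)+1}^{k-1}(a_t+\gamma_tg_t).$$

The proof is in Appendix A.

**Proof of Theorem 3.1.** For $1\le s<J$, let $I_s=\{2^s,\dots,2^{s+1}-1\}$ and put
$$\alpha_s=\sum_{k\in I_s}\mathbb Ea_k,\qquad Y_s=\sum_{t=\max\{2,2^{s-1}\}}^{2^{s+1}-1}\mathbb E[a_t+\gamma_tg_t].$$
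Let $\bar h_s=\mathbb Eh_{2^s}$ for $1\le s\le J$. Summing (7) gives
$$Y_1\le\bar h_1+2\alpha_1,\qquad Y_s\le\bar h_{s-1}+2\alpha_{s-1}+2\alpha_s\quad(s\ge2).\tag{8}$$

*Estimation error.* Let $k\in I_s$. Unrolling (2) writes $v^k-\nabla F(x^k)$ as the sum of the centered batch averages at those $l\in I_s\setminus\{2^s\}$ with $l\le k<l+w(l)$. By Lemma 4.1, the individual centered terms are martingale differences. Before division by the batch size, a term of batch $l$ has second moment at most $4\mathbb E\Lambda(x^l,x^{\pi(l)})^2$.

Each $l$ serves exactly $w(l)$ values of $k$, so (3) gives
$$\sum_{k\in I_s}\mathbb EE_k^2\le\frac{4\tau^2\rho^2}b\sum_{l\in I_s\setminus\{2^s\}}\mathbb E\Lambda(x^l,x^{\pi(l)})^2.$$
Here $w(l)$ takes $s$ values. For each value, the summation ranges in Lemma 4.2 are disjoint and lie in the range defining $Y_s$. Since $b\ge\tau^2s$,
$$\sum_{k\in I_s}\mathbb EE_k^2\le48CY_s.$$
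Also $\sum_{k\in I_s}\gamma_k^2\le\sum_{k\in I_s}\frac4{k(k+1)}=2^{1-s}$. The Cauchy–Schwarz inequality and $\sqrt{xy}\le7x+y/28$ now give
$$\alpha_s\le2^{1-s}C+\sqrt{384\,C\,2^{-s}Y_s}\le2690\,C\,2^{-s}+Y_s/28.\tag{9}$$

*Objective error.* We have $\prod_{k\in I_s}(1-\gamma_k)=\frac{2^s-1}{2(2^{s+1}-1)}\le\frac14$. With (7) and $g_k\ge h_k$, this implies
$$\bar h_{s+1}\le\bar h_s/4+\alpha_s.\tag{10}$$
Let $C_1=5380\,C$. We show by induction that $\bar h_s\le4C_12^{-s}$ and $\alpha_s\le C_12^{-s}$.

Since $\gamma_1=1$ and $E_1=0$, (7) gives $\bar h_1\le C$. Suppose the claims hold for $\bar h_r$ with $r\le s$ and for $\alpha_r$ with $r<s$. Then (8) gives $Y_s\le12C_12^{-s}+2\alpha_s$. Substituting into (9),
$$\tfrac{13}{14}\alpha_s\le\big(\tfrac12+\tfrac37\big)C_12^{-s},$$
which is the claim for $\alpha_s$. The claim for $\bar h_{s+1}$ follows from (10). Hence $\mathbb Eh_K\le21520\,C/K\le\epsilon$.

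*Costs.* There are $K-1$ LO calls and $J$ full gradients. The iterations in $I_s$ make $bs2^{s-1}$ draws, so there are at most $S$ draws in all. An agent supplies at most $n$ new samples and, in expectation, at most $S/m$ repeats. Each draw costs two IFO calls, which proves the IFO bound.

An iteration needs communication only if it computes a full gradient, contains a repeat, or changes the leader. It then needs at most $3\Delta$ rounds to send requests, collect sums and pass the state. The leader changes at most $S/n$ times. Draw number $j$ is a repeat with probability at most $(j-1)/N$, so the expected number of repeats is at most $S^2/N$. Adding the final broadcast proves (4).

If $S\le n$, agent 1 stores every position drawn. Then only the full gradients and the broadcast need communication. ∎

### C. Lower bound analysis

Rescaling preserves $\kappa$ and $\delta$, so we take $L=4$ and $\rho=2$. Thus $\kappa=16/\epsilon$. We may assume that the graph is complete and that the agents know $\sigma$.

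Let $T=128N(Q+1)$. A *label* is a pair $\ell=(t,A)$ with $t\in[T]$ and $\emptyset\ne A\subseteq[N]$. Let $V$ be the number of labels. Each label has a finite set of points $\mathcal K_\ell$, on which only the losses indexed by $A$ are nonzero. The constraint set is $\Omega=\operatorname{conv}\bigcup_\ell\mathcal K_\ell$.

The oracle keeps a list of *open* labels $\ell_1,\dots,\ell_t$, where $\ell_s=(s,A_s)$. The label $\ell_1$ counts as opened in the first stage, and $x^1\in\mathcal K_{\ell_1}$. A label $\ell$ is *acceptable* for $\omega$ if
$$\min_{x\in\mathcal K_\ell}\langle\omega,x\rangle\le\min_{x\in\Omega}\langle\omega,x\rangle+\delta\|\omega\|_*.$$
Some label is always acceptable. The oracle answers as follows.

1. If an open label is acceptable, it returns a minimizer over $\mathcal K_\ell$ for the first such label.
2. Otherwise it computes from $\omega$ a *suspect* in $[N]$ for each open label. A *policy* then chooses $A_{t+1}$ from what the oracle has seen, and $\ell_{t+1}$ is opened. If this label is acceptable, the oracle returns a minimizer over $\mathcal K_{\ell_{t+1}}$. If not, it falls back on any acceptable label.

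Every answer is valid under Assumption 3.2. If $A_1,\dots,A_T$ are fixed in advance, the oracle can be made memoryless: order all labels starting with $\ell_1,\dots,\ell_T$, and always use the first acceptable one.

**Proposition 4.1.** In either setting of Theorem 3.2, and for every policy, there is a random instance of this form that is independent of $\sigma$ and satisfies Assumption 3.1 with $G=L\rho$. For every $Q$-bounded algorithm of that setting, the following hold together with probability at least $7/8$.

- **(P1)** Suppose a call by agent $i$ opens a label, and $\ell_s$ was opened earlier in the same stage. Then the suspect for $\ell_s$ belongs to $A_s$ and is stored by agent $i$.
- **(P2)** The output satisfies
$$F(\hat x)-F^*\ge\frac1{256W},\qquad W=\sum_{s:\ \ell_s\text{ open}}\frac N{|A_s|}.$$

At most $Q+1$ labels are opened. Thus $W\le N(Q+1)$, and
$$\frac1{2T}\le\frac1{256W}.\tag{11}$$

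*Proof in setting (a).* Use one coordinate $x_\ell$ for each label and one coordinate $x_{\ell,\xi}$ for each label and loss. Let $\mathcal K_\ell=\{e_\ell\}$ and
$$f_\xi(x)=\frac12\sum_{\ell=(t,A):\ \xi\in A}(x_\ell+x_{\ell,\xi})^2.$$
These losses are convex and 2-smooth, with zero gradient at the origin. The set $\Omega$ lies in the unit ball, so Assumption 3.1 holds. The suspect for $\ell$ is an index $\xi$ maximizing $\omega_{\ell,\xi}$.

Suppose all LO answers so far belong to open labels. Then a direction $\omega$ of a span algorithm has $\omega_\ell=0$ for every unopened $\ell$. If no open label is acceptable, it follows that $\omega_{\ell_s}>0$ for every open label and that the new label is acceptable. By induction, the fallback is never used.

Every gradient, and hence every direction, satisfies $\omega_\ell=\sum_\xi\omega_{\ell,\xi}$. When a label is opened, the suspect $\xi$ for $\ell_s$ therefore has $\omega_{\ell_s,\xi}>0$. This requires $\xi\in A_s$ and an available gradient of $f_\xi$ at a point with $x_{\ell_s}\ne0$. If $\ell_s$ was opened in the current stage, that gradient was computed in the current stage, and so by the caller. This proves (P1).

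The output is supported on open labels, so Cauchy–Schwarz gives $F(\hat x)\ge1/(2W)$. Averaging $T$ distinct vertices gives $F^*\le1/(2T)$. Now (11) implies (P2). ∎

Setting (b) is treated in Appendix B.

**Proof of Theorem 3.2.** Let $\hat R$ be the actual number of rounds. By Markov's inequality, $\hat R\le4R$ with probability at least $3/4$. Suppose that, for some policy and some number $\bar W$, both (P2) and $W\le\bar W$ hold with probability at least $1/2$. Then $\epsilon\ge1/(512\bar W)$, that is,
$$\kappa\le2^{13}\bar W.\tag{12}$$

*The LO bound.* Take $A_t=[N]$ for all $t$. Then $W$ is at most one plus the number of LO calls. Apply Markov's inequality to that number and use (12).

*Proof of (5).* Draw $A_1,\dots,A_T$ in advance, independently and uniformly among the sets of size $\lfloor m/2\rfloor$. A given agent stores an element of $A_t$ with probability at most $1/2$.

Put $r=\lceil\log_2(8mT)\rceil=O(\log Q)$. With probability at least $7/8$, no agent stores an element of each of $r$ consecutive sets. By (P1), a stage then opens at most $r$ labels. Since $N/|A_t|\le3n$, we may use $\bar W=3nr(4R+1)$ in (12).

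*Proof of (6).* Let $\beta=\min\{2^{-16}\kappa,\ 3N/4\}$. The hypotheses give $\beta\ge3n/2$. The policy keeps a set $Z$ of *located* samples, initially empty, and has two phases.

- **First phase.** While $|Z|<\beta$, use $A_t=[N]\setminus Z$. Whenever a new label is to be opened in the same stage as its predecessor, first add the predecessor's suspect to $Z$ and record the caller as its owner.
- **Second phase.** Once $|Z|\ge\beta$, stop changing $Z$. Divide the recorded owners into two groups, whose located samples form sets $Z_0$ and $Z_1$ of size at least $|Z|/3$ each. From then on, alternate between $A_t=Z_0$ and $A_t=Z_1$. If no such division exists, use $A_t=[N]$.

Assume (P1). Then every added suspect is new and its recorded owner is correct. An agent owns at most $n\le2|Z|/3$ located samples, so the division exists. Indeed, if one agent owns at least a third of $Z$, let it form a group by itself. Otherwise add agents to a group until it first owns a third.

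A first-phase label is either the first label opened in its stage, or its opening enlarges $Z$. There are thus at most $\beta+\hat R+1$ such labels, each with $|A_t|\ge N/4$.

A stage opens at most two second-phase labels. By (P1), the agent opening a third would store an element of both $Z_0$ and $Z_1$, which is impossible. Each second-phase label has $|A_t|\ge\beta/3$. Hence
$$W\le4(\beta+\hat R+1)+\frac{6(\hat R+1)N}\beta\le4\beta+\frac{9(\hat R+1)N}\beta.$$
By (12),
$$\kappa\le2^{15}\beta+36\cdot2^{13}\,\frac{(R+1)N}\beta.$$
The first term is at most $\kappa/2$. Therefore $R+1\ge c\kappa\beta/N$, which is (6). ∎

**Proof of Corollary 3.1.** In both settings, Fact 1 gives $\tau^2=O(a\log(N\kappa))$, so $S=O(a\kappa\log^3(N\kappa))$. RelayFW is a span algorithm that never exceeds $K+NJ+2S$ oracle calls or $\Delta(3K+1)$ rounds. For a sufficiently large constant $a$, it is $Q$-bounded and $\delta\le1/K$. Theorem 3.1 gives the upper bounds. The larger of (5) and (6) gives the lower bound. ∎

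## V. Conclusion

On randomly split convex smooth losses, a Frank–Wolfe method reaches accuracy $L\rho^2/n$, up to logarithms and the factor $\tau^2$, with only logarithmically many gradient aggregations. Beyond that accuracy, in the two settings studied, the optimal number of rounds is $\min\{\kappa,\kappa/n+\kappa^2/N\}$ up to the network diameter and logarithms. The reason is that local progress reveals where samples are stored, and a valid oracle can use this information to block further local progress. Two questions remain open: whether memoryless oracles permit fewer rounds, and how the complexity depends on the graph when its diameter is large.

## VI. Appendix

### A. Proof of Lemma 4.2

Write $B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. If $f$ is convex and $L$-smooth, then $B_f(\cdot,x)$ is nonnegative and $L$-smooth.Minimizing its quadratic upper bound at $y$ gives
$$\|\nabla f(y)-\nabla f(x)\|_*^2\le2LB_f(y,x).$$
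Averaging over the losses, $\Lambda(y,x)^2\le2LB_F(y,x)$.

For $j\le l$, we have $x^l=(1-\lambda)x^j+\lambda u$ for some $u\in\Omega$, with $0\le\lambda\le\sum_{t=j}^{l-1}\gamma_t\le(l-j)\gamma_j$. By (7),
$$B_F(x^l,x^j)=h_l-h_j+\lambda\langle\nabla F(x^j),x^j-u\rangle\le\sum_{t=j}^{l-1}a_t+(l-j)\gamma_jg_j.$$

Put $w=w(k)$. Since $\pi(k)$ is a positive multiple of $2w$, every $j\in\{\pi(k)-w+1,\dots,\pi(k)\}$ is at least 2. The triangle inequality through $x^j$ gives
$$\Lambda(x^k,x^{\pi(k)})^2\le4L\big(B_F(x^k,x^j)+B_F(x^{\pi(k)},x^j)\big)\le8L\sum_{t=k-2w+1}^{k-1}a_t+12Lw\gamma_jg_j.$$
Average over the $w$ values of $j$. ∎

### B. Proof of Proposition 4.1 in setting (b)

An arbitrary algorithm could erase the coordinates $x_{\ell,\xi}$ that identify samples in setting (a). We replace them with a fingerprinting code.

**Step 1: The instance.** Put
$$M=\lceil1152\,\delta^{-2}\ln(2N+2)\rceil,\qquad\theta=\frac\delta{16V},\qquad\eta=\frac\delta{8N}.$$
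A power of two $D\ge4$ and an integer $H$ will be chosen in Step 2. Let $q=\log_2D$ and $1/p+1/q=1$.

For $t\in[T]$, draw independent vectors $\mu_t$ uniformly from $[-1,1]^D$. Given these, draw *keys* $\varphi_{t,\xi}\in\{-1,1\}^D$, for $\xi\in[N]$, with all entries independent and $\mathbb E[\varphi_{t,\xi}\mid\mu_t]=\mu_t$. Let $\mathcal E$ be the event that
$$\langle\varphi_{t,\xi},\mu_t\rangle\ge7D/24\qquad\text{for all }t,\xi.$$
Each inner product has mean $D/3$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $TNe^{-D/1152}$. If it fails, use any admissible instance with a memoryless oracle.

A *pattern* is an average of $M$ signed coordinate vectors in $\mathbb R^D$. There are at most $(2D)^M$ patterns. Let $\mathcal P_t$ be the set of patterns $y$ with $\langle\varphi_{t,\xi},y\rangle\ge1/4$ for every $\xi$. On $\mathcal E$, this set is nonempty and
$$\min_{y\in\mathcal P_t}\langle\omega,y\rangle\le\frac{\langle\omega,\mu_t\rangle}D+\frac\delta4\qquad\text{for all }\omega\in[-1,1]^D.\tag{13}$$

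To see this, average $M$ independent vectors $\pm e_j$, where $j$ is uniform and the sign has mean $(\mu_t)_j$. The resulting pattern has mean $\mu_t/D$. It violates a given constraint of $\mathcal P_t$ with probability at most $e^{-M/1152}$. It violates the inequality in (13) with probability at most $e^{-M\delta^2/32}$. These $N+1$ probabilities sum to at most $1/2$.

Give each label its own $H$ blocks of $D$ coordinates, so that $d=VHD$. For each label, independently choose one of its blocks uniformly as its *secret block*. Write $x_{[\ell]}$ for the restriction of $x$ to that block.

For $\ell=(t,A)$, let $\mathcal K_\ell$ consist of the vectors supported on the secret block with $x_{[\ell]}\in\mathcal P_t$. Define
$$f_\xi(x)=\frac12\sum_{\ell=(t,A):\ \xi\in A}\big(\langle\varphi_{t,\xi},x_{[\ell]}\rangle-\theta\big)_+^2.\tag{14}$$
The suspect for $\ell=(t,A)$ is an index $\xi$ maximizing the *score* $\langle\omega_{[\ell]},\varphi_{t,\xi}-\mu_t\rangle$.

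Each key has $\ell_q$ norm $D^{1/q}=2$. On each secret block, the difference $\nabla f_\xi(x)-\nabla f_\xi(y)$ therefore has $\ell_q$ norm at most $4\|(x-y)_{[\ell]}\|_p$. The blocks are disjoint and $q\ge p$, so $f_\xi$ is 4-smooth in $\ell_p$. It is convex, its gradient vanishes at the origin, and $\Omega$ lies in the unit $\ell_1$ ball. Thus Assumption 3.1 holds.

**Step 2: What the agents can learn.** Fix the split and the algorithm's random seed. Normalize nonzero LO directions to $\|\omega\|_q=1$. A *query* is an IFO point, an LO direction or the output. Every query has $\ell_q$ norm at most 3.

The *record* of a run lists the number of rounds, the label and pattern of $x^1$, and the calls in order. For each call it gives the caller and the stage. For an IFO call it also gives $\xi$, and for an LO call it gives the label and pattern of the answer. Since $m\le N\le Q$ and $\ln V=O(Q)$, the number $\mathcal R$ of possible records satisfies
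$$\ln\mathcal R=O\big(Q(Q+M\ln D)\big).$$
This bound does not involve $H$.

A record determines what each agent *knows*, by the following rules.

- All agents know the label of $x^1$.
- An agent learns a label when it receives an LO answer with that label.
- An agent that calls the IFO for $f_\xi$ learns the key $\varphi_{t,\xi}$ for every label $(t,A)$ it knows with $\xi\in A$.
- At every round, all knowledge is pooled.

For any fixed record, define its *replay* as follows. Run the agents' programs, taking $x^1$ and the LO answers from the record and placing their patterns in the appropriate secret blocks. Answer each IFO call using only the terms of (14) whose labels the caller knows. If an agent departs from the record, or produces a query of $\ell_q$ norm above 3, set that query and all of that agent's later queries and messages to zero.

By induction over the calls, a replayed query is a function only of the keys its agent knows and the locations of the secret blocks of the labels it knows. The record fixes which keys and labels these are.

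We claim that $D$ and $H$ can be chosen so that, with probability at least $7/8$, the event $\mathcal E$ holds and the replays of all records satisfy the following.

- **(G1)** Every query $z$ has $\|z_{[\ell]}\|_1\le\theta$ for each label $\ell$ unknown to its agent.
- **(G2)** Let $\omega$ be an LO direction, let $\ell=(t,A)$ be any label, and let $\Gamma$ be the set of indices $\xi$ for which the caller knows $\varphi_{t,\xi}$. Then
$$|\langle\omega_{[\ell]},\varphi_{t,\xi}-\mu_t\rangle|\le\eta D\qquad(\xi\notin\Gamma),$$
$$\Big|\Big\langle\omega_{[\ell]},\ (|\Gamma|+2)\mu_t-\sum_{\xi\in\Gamma}\varphi_{t,\xi}\Big\rangle\Big|\le\eta D.$$

For (G2), fix a record and a call. Condition on all block locations and on the keys the caller knows. Then $\omega_{[\ell]}\in[-1,1]^D$ is fixed, and the $D$ coordinates of the remaining random vectors are still independent.

For $\xi\notin\Gamma$, the vector $\varphi_{t,\xi}-\mu_t$ has conditional mean zero. The posterior mean for a uniform prior on a coin's bias gives
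$$\mathbb E\big[\mu_t\mid(\varphi_{t,\xi})_{\xi\in\Gamma}\big]=\frac1{|\Gamma|+2}\sum_{\xi\in\Gamma}\varphi_{t,\xi}.$$
Each expression in (G2) is therefore a sum of $D$ independent centered terms, bounded in absolute value by $2N+2$. By Hoeffding's inequality and a union bound, (G2) fails with probability at most
$$2\mathcal RQV(N+1)\exp\Big(-\frac{\eta^2D}{2(2N+2)^2}\Big).$$
We can choose $D=(Q/\delta)^{O(1)}$ so that this quantity and the failure probability of $\mathcal E$ sum to at most $1/16$. Then $q=O(\log(Q/\delta))$, as required.

For (G1), a vector with $\|z\|_q\le3$ has at most $(3D/\theta)^q$ blocks whose $\ell_1$ norm exceeds $\theta$. The secret block of an unknown label is independent of the replayed query. Thus (G1) fails with probability at most $\mathcal R(Q+1)V(3D/\theta)^q/H$. Choose $H$ to make this at most $1/16$. This proves the claim.

Under (G1), every term omitted from a replayed IFO answer vanishes, together with its gradient. By induction over the calls, the actual run coincides with the replay of its own record. Hence (G1) and (G2) hold for the actual run.

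**Step 3: Proof of (P1).** Suppose the fallback has not yet been used, so that every known label is open. Consider a direction $\omega$ for which no open label is acceptable.

The minimum over $\Omega$ is attained at an unopened label, so it is at least $-\theta$ by (G1). The newly opened label has minimum at most $\theta$. Since $2\theta\le\delta$, that label is acceptable. By induction, the fallback is never used.

Every previously open label $\ell_s$ has minimum greater than $\delta-\theta\ge\delta/2$. By (13),
$$\langle\omega_{[\ell_s]},\mu_s\rangle>\delta D/4.$$
Let $\Gamma$ be as in (G2) for this label. The second inequality of (G2) gives
$$\sum_{\xi\in\Gamma}\langle\omega_{[\ell_s]},\varphi_{s,\xi}-\mu_s\rangle\ge2\langle\omega_{[\ell_s]},\mu_s\rangle-\eta D>\frac{\delta D}4=2N\eta D.$$
Some index in $\Gamma$ therefore has score greater than $2\eta D$. Every index outside $\Gamma$ has score at most $\eta D$, so the suspect lies in $\Gamma$.

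If $\ell_s$ was opened in the current stage, no key $\varphi_{s,\xi}$ was known before that stage. The caller can have learned such a key only through its own IFO call, with $\xi\in A_s$. This proves (P1).

**Step 4: Proof of (P2).** Write $\hat x=\sum_\ell\lambda_\ell y^\ell$ as a convex combination, with $y^\ell\in\operatorname{conv}\mathcal K_\ell$. For $\ell=(t,A)$ and every $\xi$,
$$\langle\varphi_{t,\xi},\hat x_{[\ell]}\rangle\ge\lambda_\ell/4.$$
By (G1), each unopened label has $\lambda_\ell\le4\theta$. The open labels therefore carry total weight at least $1-4\theta V\ge3/4$, and
$$\sum_{\ell\text{ open}}(\lambda_\ell/4-\theta)_+\ge\frac3{16}-V\theta\ge\frac18.$$
The Cauchy–Schwarz inequality gives
$$F(\hat x)\ge\frac12\sum_{s:\ \ell_s\text{ open}}\frac{|A_s|}N(\lambda_{\ell_s}/4-\theta)_+^2\ge\frac1{128W}.$$
Averaging one point from each of $T$ distinct sets $\mathcal K_\ell$ gives $F^*\le1/(2T)$. With (11), this proves (P2). ∎

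## References

[1] X. Jiang, X. Zeng, L. Xie, J. Sun and J. Chen, "Distributed stochastic projection-free solver for constrained optimization," arXiv:2204.10605, 2022.

[2] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.

[3] H.-T. Wai, J. Lafond, A. Scaglione and E. Moulines, "Decentralized Frank-Wolfe algorithm for convex and nonconvex problems," *IEEE Trans. Autom. Control*, 2017.

[4] E. Hazan and H. Luo, "Variance-reduced and projection-free stochastic optimization," *ICML*, 2016.

[5] A. Yurtsever, S. Sra and V. Cevher, "Conditional gradient methods via stochastic path-integrated differential estimator," *ICML*, 2019.

[6] A. Beznosikov, D. Dobre and G. Gidel, "Sarah Frank-Wolfe: Methods for constrained optimization with best rates and practical features," *ICML*, 2024.

[7] R. Nazykov, A. Shestakov, V. Solodkin, A. Beznosikov, G. Gidel and A. Gasnikov, "Stochastic Frank-Wolfe: Unified analysis and zoo of special cases," *AISTATS*, 2024.

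[8] G. Lan and Y. Zhou, "Conditional gradient sliding for convex optimization," *SIAM J. Optim.*, 2016.

[9] Y. Li, C. Qu and H. Xu, "Communication-efficient projection-free algorithm for distributed optimization," arXiv:1805.07841, 2018.

[10] J. D. Lee, Q. Lin, T. Ma and T. Yang, "Distributed stochastic variance reduced gradient methods by sampling extra data with replacement," *JMLR*, 2017.

[11] O. Shamir, "Without-replacement sampling for stochastic gradient methods," *NeurIPS*, 2016.

[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[13] G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle," arXiv:1309.5550, 2013.

[14] B. Grimmer and N. Liu, "Lower bounds for linear minimization oracle methods optimizing over strongly convex sets," arXiv:2602.22608, 2026.

[15] H. Asi, V. Feldman, T. Koren and K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," *ICML*, 2021.

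[16] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, "Stochastic convex optimization," *COLT*, 2009.

[18] G. Tardos, "Optimal probabilistic fingerprint codes," *J. ACM*, 2008; C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[19] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," *FOCS*, 2014.

[20] A. Juditsky and A. Nemirovski, "Large deviations of vector-valued martingales in 2-smooth normed spaces," arXiv:0809.0813, 2008.
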